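\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,bm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\setcitestyle{authoryear,open={(},close={)}}

\newcommand{\bX}{\bm X}
\newcommand{\bZ}{\bm Z}
\newcommand{\bW}{\bm W}
\newcommand{\bx}{\bm x}
\newcommand{\ba}{\bm a}
\newcommand{\bb}{\bm\beta}
\newcommand{\bg}{\bm\gamma}
\newcommand{\bt}{\bm\vartheta}
\newcommand{\bk}{\bm k}
\newcommand{\bl}{\bm l}
\newcommand{\cF}{\mathcal F}
\newcommand{\step}{\medskip\noindent$\bullet$\ }

\title{Minimax Rates for the Concordance Impact of Many Normally Distributed Risk Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Molecular assays can supply more candidate risk factors than a cancer trial has patients, and the case for adopting a panel often rests on how much it raises the concordance probability of a survival model. Heller and Devlin (2024) defined this impact by projection within a scale transformation model. For a fixed number $q$ of new factors, they estimated it at the rate $n^{-1/2}$, whether or not the error distribution is known. We determine how far $q$ may grow, assuming independent standard normal factors, coefficient vectors of bounded length, a fixed set of prognostic conventional factors, and independent censoring. Under proportional hazards or proportional odds, the minimax rate is $n^{-1/2}$ for every $q$, precisely because these models are not nested. Under the probit model, which is nested, it is $n^{-1/2}+\min(1,q^{1/2}/n)$. The answer is very different if the error density is known only to satisfy a tail condition and to lie in a weighted Sobolev ball of order $s\ge1$, however small, around one of these three models. For $q$ a power of $n$, the rate $n^{-1/2}$ is then attainable if and only if $q\le n^{(2s+1)/(2s+2)}$. Past this point the minimax rate is $\{\min(1,q/n)/\log n\}^{s+1}$, until $q$ reaches $n^2$ and uniform consistency is lost. Thus the impact of a panel far larger than the sample can be learned without specifying the error distribution, but only at a logarithmic rate.
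\end{abstract}

\section{Introduction}

A new assay earns its place in a survival risk model by improving on the information already collected in the clinic. When the assay reports one or two numbers, the improvement can be assessed with familiar large sample tools. Expression and sequencing panels report thousands of numbers, each of which may carry a small part of the signal. A single study cannot estimate all of their coefficients. It might still be able to estimate how well the true risk score would discriminate, and this would tell the investigator whether a larger study of the panel is worth its cost.

\citet{HD} proposed a parameter for this purpose. They observed that deleting the new factors from a scale transformation model usually produces a model outside the original family, the probit model with normal factors being an exception. They therefore avoided fitting a reduced model, and defined the impact of the new factors as the difference between the concordance probability of the full risk index and that of its conventional part. Their Theorem 2 treats a known error distribution using the concordance probability estimate of \citet{GH}. Their Theorem 3 treats an unknown error distribution using the partial rank estimate \citep{KT} and the weighted c-index \citep{Uno}. Both give the rate $n^{-1/2}$ for a fixed number $q$ of new factors, and in their simulations the second approach has a moderately larger standard error. The high dimensional case was left for future research.

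Related questions have been studied for other outcomes. In linear regression with a known covariate covariance, the explained variance has minimax rate $n^{-1/2}+q^{1/2}/n$ \citep{Dicker,VG}. \citet{KV} showed that the error of the best classifier in a logistic model can be estimated from order $q^{1/2}$ observations, and \citet{CLM} obtained root-$n$ moment estimates in generalized linear models with $q$ proportional to $n$. The link function is known in these results. For an unknown link and $q$ proportional to $n$, \citet{SUI} treated a fitted index as a mismeasured version of the true index and recovered the link by deconvolution at a logarithmic rate. The lower bound they quote is for regression with errors in variables, and does not cover procedures that use all of the covariates. We are not aware of a published minimax rate for the concordance probability, or for its increment, when $q$ grows.

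In this work, the minimax rate for the impact is found for independent standard normal factors, the design used in the simulations of \citet{HD}. The remaining assumptions are bounded coefficient norms, prognostic conventional factors, and independent censoring. When the error density is unknown, it is assumed to have $s\ge1$ derivatives and a regular left tail, and $q$ is a power of $n$. The rates are collected in Table \ref{rates}. All upper and lower bounds agree up to constants, logarithms included.

Three findings stand out. First, the failure of nesting is a source of information: it makes the rate free of $q$ under proportional hazards and proportional odds. Second, this advantage disappears in every neighborhood of these models, where no procedure attains the root-$n$ rate once $q$ exceeds $n^{(2s+1)/(2s+2)}$ by a power of $n$. Third, the impact can still be estimated consistently with an unknown error distribution and an unknown transformation when $q=n^b$ and $1<b<2$. In that range the estimate does not use a fitted score for the new factors at all.

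\section{Concordance Probability of an Imperfect Risk Score}

Let $\bX$ contain $p$ conventional factors, let $\bZ$ contain $q$ new factors, and write $\bW=(\bX^T,\bZ^T)^T$. The risk index is $R=\bb^T\bX+\bg^T\bZ$. The scale transformation model \citep{CWY} for the survival time $T$ is $m(T)=-R+\epsilon$, where the error $\epsilon$ is independent of $\bW$ and has density $f$ and distribution function $F$. Up to the analysis horizon $\tau$, this says
\begin{equation}
\Pr(T\le t\mid \bW)=F\{m(t)+R\},\qquad 0<t\le\tau .
\end{equation}
The function $m$ is unknown. The three standard error densities are
\begin{enumerate}
\item Proportional hazards: \ $f(x)=\exp(x-e^x)$
\item Proportional odds: \ $f(x)=e^x/(1+e^x)^2$
\item Generalized probit: \ $f(x)=\phi(x)$, the standard normal density.
\end{enumerate}
For two independent patients, let $\pi(\tau)=\Pr(T_1<T_2,T_1<\tau)$. The enhanced and projected concordance probabilities are
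\begin{align*}
\kappa(\tau)&=\Pr(R_1>R_2\mid T_1<T_2,\,T_1<\tau),\\
\kappa^{[P]}(\tau)&=\Pr(\bb^T\bX_1>\bb^T\bX_2\mid T_1<T_2,\,T_1<\tau),
\end{align*}
and the impact is $\xi(\tau)=\kappa(\tau)-\kappa^{[P]}(\tau)$.

The data are $n$ independent copies of $(Y,\delta,\bW)$, where $Y=\min(T,C)$, $\delta=I(T<C)$, and $C$ is a censoring time. The following conditions are assumed throughout, with $|\cdot|$ the Euclidean norm.

\medskip
\noindent (C1) $\bW\sim N(0,I_{p+q})$, and $p\ge1$ is fixed.

\medskip
\noindent (C2) $1/2\le|\bb|\le2$ and $|\bg|\le2$. The function $m$ is continuous and strictly increasing on $(0,\tau]$, with $m(0+)=-\infty$ and $|m(\tau)|\le1$.

\medskip
\noindent (C3) $C$ is independent of $(T,\bW)$. Its unknown survival function $G$ is continuous, and $G(\tau)\ge G_0$ for a fixed $G_0>0$.

\medskip
\noindent No sparsity is imposed on $\bg$.

Under (C1), all of the concordance probabilities in this paper lie on a single curve. Let $S$ be a linear combination of $\bW$ and an independent normal variable, and let $\rho$ be its correlation with $R$. After scaling, $S=\rho R/\mathrm{sd}(R)+(1-\rho^2)^{1/2}N$, where $N$ is standard normal and independent of $(R,T)$. Hence
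\begin{equation}\label{curve}
K(\rho)=\Pr(S_1>S_2,\ T_1<T_2,\ T_1<\tau)
\end{equation}
depends on the score only through $\rho$. In particular,
\begin{equation}\label{impact}
\xi(\tau)=\frac{K(1)-K(\rho_X)}{\pi(\tau)},\qquad \rho_X=\frac{|\bb|}{(|\bb|^2+|\bg|^2)^{1/2}} .
\end{equation}
For any given score, $K(\rho)$ is estimated by the numerator of the weighted c-index,
\begin{equation}\label{cindex}
\hat K[S]=\frac1{n(n-1)}\sum_{i\ne j}I(S_i>S_j)\,\delta_i\,I(Y_i<Y_j,\,Y_i<\tau)\,\{\hat G(Y_i)\}^{-2},
\end{equation}
where $\hat G$ is the Kaplan-Meier estimate of $G$. The terms $K(\rho_X)$ and $\pi(\tau)$ in (\ref{impact}) are easy to estimate. The difficulty is the endpoint $K(1)$, because a fitted score has correlation less than one with $R$.

\section{Impact of Many New Factors on the Concordance Probability}

\noindent{\it 3.1 The Measure of Precision}

\noindent For a set $\cF$ of error densities, let $\Delta_n(\cF)$ be the infimum of the numbers $\Delta$ for which some estimate $\hat\xi$, possibly randomized, satisfies
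\[
\Pr\{|\hat\xi-\xi(\tau)|\le\Delta\}\ge0.95
\]
under every model that obeys (C1)--(C3) and has $f\in\cF$. Thus $\Delta_n(\cF)$ is the half-width of the shortest fixed-width 95\% confidence interval that is valid throughout the model, and its order is the minimax rate. We write $x_n\lesssim y_n$ if $x_n\le Ly_n$ for a constant $L$ and all large $n$, and $x_n\asymp y_n$ if the bound holds in both directions.

\bigskip
\noindent{\it 3.2 Error Distribution Known}

\noindent If $\bZ$ is ignored, the error in the model for $T$ given $\bX$ becomes $\epsilon-\bg^T\bZ$, which is $\epsilon$ plus normal noise with variance $|\bg|^2$. For the probit model this is only a change of scale, and it is absorbed by $m$ and $\bb$. For the other two models it is a change of shape, from which $|\bg|^2$ can be recovered.

\bigskip
\noindent{\bf Theorem 1:}
\newline Assume (C1)--(C3). Let the known density $f$ be positive and infinitely differentiable, with finite Fisher information for location, and let $f$ and all its derivatives decrease faster than every power of $|x|$. The following hold uniformly in $q\ge1$.

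\smallskip
\noindent (a) If $f$ is not a normal density, as for proportional hazards and proportional odds, then $\Delta_n(\{f\})\asymp n^{-1/2}$. This rate is attained by an estimate that does not use $\bZ$.

\smallskip
\noindent (b) If $f=\phi$, then $\Delta_n(\{f\})\asymp n^{-1/2}+\min(1,q^{1/2}/n)$.

\bigskip
Theorem 1 is derived in the supplement. The idea behind part (a), that omitted heterogeneity is identified through the covariates that remain, goes back to \citet{ER}. Part (b) adapts the moment estimates of \citet{Dicker} and \citet{KV}, and the testing bound of \citet{ITV}.

\bigskip
\noindent{\it 3.3 Error Distribution Unknown}

\noindent Model diagnostics can show at most that an error density is approximately correct. To represent this, let $f_*$ be one of the three densities in Section 2. Fix a real number $s\ge1$ and a radius $\eta>0$, which may be as small or as large as desired. Write $\|\cdot\|_{H^s}$ for the Sobolev norm with $s$ square integrable derivatives, put $\|f\|_{(s)}=\|(1+x^2)f(x)\|_{H^s}$, and define
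\begin{equation}\label{class}
\cF_s=\big\{\text{densities } f:\ \|f-f_*\|_{(s)}\le\eta,\ \ f(x)\ge F(x)/10\ \text{ for } x\le0\big\}.
\end{equation}
The second requirement excludes gaps in the left tail. Each of the three densities $f_*$ satisfies it with $2$ in place of $10$.

Let $q=\lfloor n^b\rfloor$ for a fixed $b>0$, set $b_s=(2s+1)/(2s+2)$, and define
\begin{equation}\label{rate}
e_n=\begin{cases}
n^{-1/2}, & b\le b_s,\\
\{q/(n\log n)\}^{s+1}, & b_s<b<1,\\
(\log n)^{-(s+1)}, & 1\le b<2,\\
1, & b\ge2.
\end{cases}
\end{equation}

\bigskip
\noindent{\bf Theorem 2:}
\newline Assume (C1)--(C3) and $q=\lfloor n^b\rfloor$. For each of the three choices of $f_*$, and all $s\ge1$, $\eta>0$ and $b>0$,
\[
\Delta_n(\cF_s)\gtrsim e_n .
\]
The bound holds even if $m$ and $\bb$ are known and there is no censoring.

\bigskip
\noindent{\bf Theorem 3:}
\newline Under the same conditions, with $m$, $\bb$, $\bg$, $G$ and $f\in\cF_s$ all unknown,
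\[
\Delta_n(\cF_s)\lesssim e_n .
\]

\bigskip
The constants may depend on $p$, $G_0$, $f_*$, $s$, $\eta$ and $b$. For example, with $s=1$ the root-$n$ rate extends to $n^{3/4}$ new factors and to no larger power of $n$. With as many new factors as patients, the best interval has width of order $(\log n)^{-2}$.

Two estimates are used for Theorem 3. When $b<1$, a fitted score has correlation $1-O_p(q/n)$ with $R$. We add further noise to this score in several amounts, compute (\ref{cindex}) for each, and extrapolate the curve $K$ to $\rho=1$. This is the simulation-extrapolation idea of \citet{CS}. Here the weights come from a binomial tail probability, and order $\log n$ noise levels produce the logarithm in (\ref{rate}). The threshold $b_s$ has the form found by \citet{KZ} for a known functional of a normal mean with smoothness $2s+2$, although here the functional depends on the unknown $f$.

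When $1\le b<2$, we use the time axis instead. Let $H$ and $h$ be the distribution function and density of $\epsilon-R$, scaled so that $R$ has unit variance. Then, for $t\le\tau$,
\begin{equation}\label{profile}
\Pr(T\le t)=H\{m(t)\},\qquad \big|E\{\bW I(T\le t)\}\big|=h\{m(t)\}.
\end{equation}
Both left hand sides can be estimated whenever $q=o(n^2)$, because the second is the length of a vector and does not involve its direction. Plotting one against the other eliminates $m$ and leaves a differential equation for $H$. The concordance probability then follows by deconvolution. The elimination of $m$ is related to the method of \citet{Horowitz}, which starts from an estimate of the coefficients.

\section{An Example Near Proportional Hazards}

The two middle cases of Theorem 2 come from an explicit pair of error distributions. Let $f_0$ be a smooth density close to the extreme value density, and let
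\[
f_1(x)\ \propto\ f_0(x)\{1+\alpha\cos(\varpi x)\},\qquad \varpi^2\asymp\frac{\log n}{\min(1,q/n)},\qquad \alpha\asymp\varpi^{-s}.
\]
Give the new factors independent normal coefficients with $|\bg|^2$ of order $\min(1,q/n)$.

The ripple makes the errors of two patients slightly more likely to be almost equal. When that happens, the true risk index orders their survival times correctly. As a result, $\kappa(\tau)$ increases by an amount of order $\alpha^2/\varpi^2$. The conventional index gains almost nothing, since the omitted term $\bg^T\bZ$ smooths the ripple away. The impact therefore also increases by order $\alpha^2/\varpi^2$, which is $e_n$.

The analyst cannot see the ripple either. To see it, one would have to compute residuals to an accuracy of about $1/\varpi$, and the coefficients are not known that well. We prove that the two distributions of the entire sample merge in total variation. Oscillating perturbations are classical in deconvolution \citep{Fan,Butucea}, and hiding a periodic signal in an unknown direction is familiar from \citet{BRST}. The difference here is that the blurring is not independent measurement error. It comes from one coefficient vector shared by all patients, and the proof must control that dependence.

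\section{Discussion}

With a few new factors, specifying the error distribution buys a constant factor in precision. With many, it decides whether the impact has a parametric or a logarithmic rate. Theorem 1(a) should not be read as advice to omit the assay. Its estimate attributes every departure from the reduced model to the new factors, and Theorem 2 shows that its rate does not survive any fixed amount of doubt about the error density.

The lower bounds carry over to every larger model that contains (C1)--(C3). The upper bounds rely on the known normal distribution of the factors. We have not treated bounded factors, which the asymptotic theory of \citet{HD} assumes, or an unknown covariance matrix. Our results concern rates. They do not provide limiting distributions or usable constants, and the estimate for $b\ge1$ was not designed for computation. Finally, the condition $s\ge1$ is used in the lower bound to keep the ripple weak. The rate for rougher error densities remains to be determined.

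\begin{table}[ht]
\centering
\caption{Minimax rates for the impact $\xi(\tau)$ with $q=\lfloor n^b\rfloor$ new factors, under (C1)--(C3). Here $s\ge1$ and $b_s=(2s+1)/(2s+2)$.}\label{rates}
\medskip
\small
\begin{tabular}{lcccc}
\hline
Error distribution & $b\le b_s$ & $b_s<b<1$ & $1\le b<2$ & $b\ge2$\\
\hline
Proportional hazards or odds & $n^{-1/2}$ & $n^{-1/2}$ & $n^{-1/2}$ & $n^{-1/2}$\\
Generalized probit & $n^{-1/2}$ & $n^{-1/2}$ & $q^{1/2}/n$ & $1$\\
Unknown, in $\cF_s$ & $n^{-1/2}$ & $\{q/(n\log n)\}^{s+1}$ & $(\log n)^{-(s+1)}$ & $1$\\
\hline
\end{tabular}
\end{table}

\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}

\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{Notation and Preliminary Results}

All $O_p$ statements are uniform over the model under consideration. The letter $L$ denotes a constant that may change between occurrences, $N$ is an independent standard normal variable, $\phi_\varsigma$ is the $N(0,\varsigma^2)$ density, and $\bar F=1-F$. Put $r^2=|\bb|^2+|\bg|^2\in[1/4,8]$ and $M=m(\tau)$.

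The {\it standardized} model replaces $(R,\epsilon,m)$ by $\{R/r,(\epsilon-M)/r,(m-M)/r\}$. This changes neither the data nor any concordance probability. In the standardized model, $m(\tau)=0$ and $R=\bt^T\bW$ with $|\bt|=1$. The variable $V=\epsilon-R$ has distribution function $H(y)=EF(y+R)$ and density
\begin{equation}\label{stein}
h(y)=Ef(y+R)=E\{RF(y+R)\}=E\{R\,I(V\le y)\},
\end{equation}
by Gaussian integration by parts. This gives (\ref{profile}).

Every error density considered has $\|f\|_{(s)}\lesssim1$, before and after standardization, where we take $s=1$ for Theorem 1. The Cauchy-Schwarz inequality gives $\Pr(|\epsilon|>x)\lesssim x^{-3/2}$. Since $R$ is normal, it follows that $H(0)$, $1-H(0)$, $h(0)$ and $\pi(\tau)$ are bounded away from zero.

In the standardized model, the precedence probability is
\[
\theta(r_1,r_2)=\Pr(T_1<T_2,T_1<\tau\mid R_1=r_1,R_2=r_2)=\int_{-\infty}^0f(y+r_1)\bar F(y+r_2)\,dy .
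\]
Its normal smoothing is
\begin{equation}\label{Theta}
\Theta(x_1,x_2)=E\theta(R_1+x_1,R_2+x_2)=\int_{-\infty}^0h(y+x_1)\{1-H(y+x_2)\}\,dy .
\end{equation}

\bigskip
\noindent{\it Lemma 1:}

\noindent (a) $K(\rho)=\sum_{j\ge0}K_j\rho^j$ on $[-1,1]$, with $\sum_j(1+j)^{s+1}|K_j|\lesssim1$. In particular, $K$ is Lipschitz.

\noindent (b) $K_j=c_j(2^jj!)^{-1/2}(\partial_1-\partial_2)^j\Theta(0,0)$, where the $c_j\in[-1,1]$ are absolute constants.

\noindent (c) For a given unstandardized $f$, the impact is a Lipschitz function of $(M,|\bb|,|\bg|^2)$, with a constant that is uniform in $f$. If $f$ is fixed and positive, then $\xi(\tau)\gtrsim|\bg|^2$.

\medskip
\noindent{\it Proof:}

\noindent Work in the standardized model. Let $D=(R_1-R_2)/\sqrt2$ and $A(x)=E\{\theta(R_1,R_2)\mid D=x\}$. The average $(R_1+R_2)/2$ is independent of $D$ and has survival function $Q(y)=1-\Phi(\sqrt2y)$. With $z=x/\sqrt2$, we have $A(x)=\int f(y+z)\bar F(y-z)Q(y)\,dy$. Shifting $y$ so that the first factor is free of $z$, differentiating, and shifting back gives
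\begin{equation}\label{Aprime}
\sqrt2A'(x)=\int f(y+z)\{2f(y-z)Q(y)+\bar F(y-z)|Q'(y)|\}\,dy .
\end{equation}

\step We first show that there is a complex measure $\mu$ with
\begin{equation}\label{spectral}
A'(x)=\int e^{i\omega x}\mu(d\omega),\qquad \int(1+\omega^2)^s|\mu|(d\omega)\lesssim1 .
\end{equation}
If $u,v\in H^s$, then Parseval's identity and the Cauchy-Schwarz inequality show that $\int u(y+z)v(y-z)\,dy$ has such a representation, with bound $L\|u\|_{H^s}\|v\|_{H^s}$. The same holds after inserting a factor $\chi(y+z,y-z)$, if $\chi$ and all its derivatives are in $L^2(\mathbb R^2)$. Indeed, the Fourier transform of $\chi$ is then integrable against every polynomial. So $\chi(x_1,x_2)$ is a superposition of the products $e^{it_1x_1}e^{it_2x_2}$, and multiplication by $e^{itx}$ increases an $H^s$ norm by a factor of at most $L(1+|t|)^s$.

Take $u=(1+x^2)f$. For the two terms of (\ref{Aprime}), take respectively
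\begin{align*}
v&=u, &\chi&=\frac{2Q\{(x_1+x_2)/2\}}{(1+x_1^2)(1+x_2^2)},\\
v&=\frac{\bar F}{(1+x^2)^{1/2}}, &\chi&=\frac{|Q'\{(x_1+x_2)/2\}|\,(1+x_2^2)^{1/2}}{1+x_1^2}.
\end{align*}
Each derivative of the second $\chi$ is bounded by a rapidly decreasing function of $x_1+x_2$ times $(1+|x_1|)^{-1}$, and so is square integrable. The second $v$ has bounded $H^s$ norm, because $F-\Phi$ is bounded in $L^2$, its derivative is bounded in $H^s$, and $(1-\Phi)/(1+x^2)^{1/2}$ lies in every Sobolev space. This proves (\ref{spectral}).

\step By (\ref{curve}), $K(\rho)=E[I(N_1>0)A\{\rho N_1+(1-\rho^2)^{1/2}N_2\}]$ for independent standard normal $N_1$ and $N_2$. Differentiate in $\rho$ and integrate by parts in $N_1$ and $N_2$. The two terms containing $A''$ cancel, leaving Price's formula
\begin{equation}\label{price}
K'(\rho)=\phi(0)\,EA'\{(1-\rho^2)^{1/2}N\}=\phi(0)\int e^{-\omega^2(1-\rho^2)/2}\mu(d\omega).
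\end{equation}
Expanding in $\rho^2$ shows that $K_{2j}=0$ for $j\ge1$, and that
\[
(2j+1)K_{2j+1}=\phi(0)\int e^{-\omega^2/2}\frac{(\omega^2/2)^j}{j!}\,\mu(d\omega).
\]
The integrand is a Poisson probability. The $s$th moment of a Poisson variable with mean $\omega^2/2$ is at most $L(1+\omega^2)^s$, so (a) follows from (\ref{spectral}).

\step Let $\mathrm{He}_j$ be the Hermite polynomials, and let $c_j=E\{I(N>0)\mathrm{He}_j(N)\}/\sqrt{j!}$. Mehler's formula gives $K_j=c_jE\{\theta(R_1,R_2)\mathrm{He}_j(D)\}/\sqrt{j!}$. The last expectation is the $j$th derivative of $\Theta(x/\sqrt2,-x/\sqrt2)$ at $x=0$. This proves (b).

\step For the unstandardized $f$, we have $\int(1+|x|)|f'|\lesssim1$. The standardized density $rf(M+rx)$ is therefore Lipschitz in $(r,M)$ in the $L^1$ norm, and so the probabilities $K(\rho)$ and $\pi(\tau)$ are Lipschitz in $(r,M)$. With (a) and (\ref{impact}), this proves the first part of (c). If $f$ is fixed and positive, then (\ref{Aprime}) and (\ref{price}) give $K'\gtrsim1$ over the compact range of $(r,M)$. Since $1-\rho_X\asymp|\bg|^2$, the second part follows. \hfill$\square$

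\bigskip
\noindent{\it Lemma 2:}

\noindent (a) The Kaplan-Meier estimates of $G$ and $F_T(t)=\Pr(T\le t)$ have error $O_p(n^{-1/2})$, uniformly on $[0,\tau]$.

\noindent (b) Let $S^{(l)}$ be scores as in (\ref{curve}), with correlations $\rho_l$, and let $w_l$ be weights, all chosen independently of the sample. Then
\[
\sum_lw_l\{\hat K[S^{(l)}]-K(\rho_l)\}=O_p\Big(n^{-1/2}\sum_l|w_l|\Big).
\]
Omitting the score indicator in (\ref{cindex}) estimates $\pi(\tau)$ with error $O_p(n^{-1/2})$.

\noindent (c) For $t\le\tau$, let $\ba(t)=-E\{\bW I(Y>t)\}$. Then $\ba(t)=G(t)h\{m(t)\}\bt$ in the standardized model, and
\[
U_n(t)=\frac1{n(n-1)}\sum_{i\ne j}\bW_i^T\bW_j\,I(Y_i>t,\,Y_j>t)
\]
has mean $|\ba(t)|^2$ and variance at most $L(1/n+q/n^2)$.

\medskip
\noindent{\it Proof:}

\noindent \citet{BLM} prove that $\Pr\{n^{1/2}\sup_tG(t)|\hat F_T(t)-F_T(t)|>x\}\le2.5\exp(-2x^2+Lx)$ for an absolute constant $L$. The same inequality applies with the roles of $T$ and $C$ exchanged. Part (a) follows because $G(\tau)$ and $1-F_T(\tau)$ are bounded away from zero.

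With $G$ in place of $\hat G$, the sum in (b) is a centered U-statistic whose kernel is bounded by $L\sum|w_l|$. By (a), using $\hat G$ changes it by $O_p(n^{-1/2}\sum|w_l|)$.

The formula for $\ba(t)$ follows from (\ref{stein}) and (C3). The kernel of $U_n(t)$ has second moment at most $p+q$, and its conditional expectation given one observation has second moment at most $|\ba(t)|^2\le1$. The variance formula for a U-statistic completes (c). \hfill$\square$

\bigskip
The lower bounds rest on the next lemma. In it, $\mathbb Z$ is an $n\times q$ matrix of independent standard normal variables. The matrix $\mathbb Z$, the vector $\bm e\in\mathbb R^n$ and the coefficient vector $\bg'\in\mathbb R^q$ are independent.

\bigskip
\noindent{\it Lemma 3:}

\noindent (a) Let $\sigma^2=\min(1,q^{1/2}/n)/3$. Let $\bm e$ be standard normal, and let $\bg'$ have independent entries $\pm\sigma/\sqrt q$ with equal probability. Then the laws of $(\mathbb Z,\bm E)$ for $\bm E=\bm e$ and for $\bm E=(1-\sigma^2)^{1/2}\bm e-\mathbb Z\bg'$ are within $3/4$ in total variation.

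\noindent (b) Let $n,q\to\infty$, and put
\[
\sigma^2=\min(1,q/n)/9,\qquad \omega^2=16\sigma^{-2}\log n,\qquad \alpha=\alpha_0\omega^{-s},
\]
where $s\ge1$ and $0<\alpha_0\le1$ are fixed. Let $\bg'\sim N(0,\sigma^2I_q/q)$ and $\bm E=\bm e-\mathbb Z\bg'$. The entries of $\bm e$ are independent, with density $\phi$ under $P_0$ and density $\phi(x)\{1+\alpha\cos(\omega x)\}/c_\omega$ under $P_1$, where $c_\omega=1+\alpha e^{-\omega^2/2}$. Then the total variation distance between the two laws of $(\mathbb Z,\bm E)$ tends to zero.

\medskip
\noindent{\it Proof:}

\step For (a), let $\bg''$ be an independent copy of $\bg'$ and put $x=\bg'^T\bg''$, so $|x|\le1/3$. By Mehler's formula, the likelihood ratios of one observation under $\bg'$ and $\bg''$ have inner product $\sum_jx^j=(1-x)^{-1}$. The second moment of the full likelihood ratio is therefore
\[
E(1-x)^{-n}\le Ee^{2n|x|}\le2e^{2n^2\sigma^4/q}\le2e^{2/9}<3 .
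\]
The total variation distance is at most $\sqrt2/2$.

\step For (b), let $\Sigma=\sigma^2\mathbb Z\mathbb Z^T/q$ and $B=(I_n+\Sigma)^{-1}$. Under $P_0$ and given $\mathbb Z$,
\[
\bm e\mid\bm E\sim N(B\bm E,\,I_n-B),\qquad B\bm E\sim N(0,B).
\]
For $\bk\in\{-1,0,1\}^n$, let $\#\bk$ be the number of its nonzero entries. The likelihood ratio of $(\mathbb Z,\bm E)$ is
\begin{align*}
\Lambda&=c_\omega^{-n}E_0\Big[\prod_j\{1+\alpha\cos(\omega e_j)\}\ \Big|\ \mathbb Z,\bm E\Big]\\
&=c_\omega^{-n}\sum_{\bk}(\alpha/2)^{\#\bk}\exp\{i\omega\bk^TB\bm E-\omega^2\bk^T(I_n-B)\bk/2\}.
\end{align*}
Since $c_\omega\ge1$,
\begin{multline*}
E_0(\Lambda^2\mid\mathbb Z)\le\sum_{\bk,\bl}(\alpha/2)^{\#\bk+\#\bl}\\
\times\exp\Big[-\frac{\omega^2}2\big\{\bk^T(I_n-B)\bk+\bl^T(I_n-B)\bl+(\bk-\bl)^TB(\bk-\bl)\big\}\Big].
\end{multline*}

Let $\mathcal A$ be the event that $\Sigma$ has operator norm at most one. The bound $\Pr(\|\mathbb Z\|>\sqrt n+\sqrt q+t)\le e^{-t^2/2}$ \citep{DS} shows that $\Pr(\mathcal A)\to1$. On $\mathcal A$, both $B-I_n/2$ and $(I_n-B)-\Sigma/2$ are positive semidefinite. The expression in braces is then at least $(\bk^T\Sigma\bk+|\bk-\bl|^2)/2$.

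With this bound, the sum over $\bl$ factors by coordinate. Put $\nu=e^{-\omega^2/4}$, so that $\nu\le n^{-4}$, and $\nu\le\alpha/4$ for large $n$. A coordinate with $k_j=0$ contributes $1+\alpha\nu$. A coordinate with $k_j=\pm1$ contributes $(\alpha/2)(\alpha/2+\nu+\alpha\nu^4/2)\le\alpha^2/2$. Hence
\begin{equation}\label{second}
E_0\{\Lambda^2I(\mathcal A)\}\le(1+\nu)^n\sum_{\bk}(\alpha^2/2)^{\#\bk}\,E\exp(-\omega^2\bk^T\Sigma\bk/4).
\end{equation}

If $\#\bk=j$, then $\bk^T\Sigma\bk$ is distributed as $\sigma^2j\chi^2_q/q$. The expectation in (\ref{second}) is thus
\[
\Big(1+\frac{8j\log n}q\Big)^{-q/2}\le n^{-2j}+2^{-q/2}.
\]
Here we used $\log(1+x)\ge x/2$ when $x=8j\log n/q\le1$, and $1+x\ge2$ otherwise. Summing over $\bk$,
\[
E_0\{\Lambda^2I(\mathcal A)\}\le(1+\nu)^n\big\{(1+\alpha^2n^{-2})^n+2^{-q/2}e^{n\alpha^2}\big\}.
\]
Because $s\ge1$, we have $n\alpha^2\le n/\omega^2\le q/(144\log n)$, and the right hand side tends to one. Since $E_0(\Lambda\mid\mathbb Z)=1$, it follows that $E_0\{(\Lambda-1)^2I(\mathcal A)\}\to0$. The event $\mathcal A$ has the same probability under $P_0$ and $P_1$, so $E_0|\Lambda-1|\to0$. \hfill$\square$

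\bigskip
We use the usual reduction to testing. Suppose two priors on the model produce data distributions within $3/4$ in total variation. Suppose also that, with prior probabilities tending to one, $\xi(\tau)\le x$ under the first and $\xi(\tau)\ge x+d$ under the second. Then $\Delta_n\ge d/2$ for large $n$. Otherwise, comparing $\hat\xi$ with $x+d/2$ would give a test whose two error probabilities sum to at most $0.1+o(1)$, whereas the sum is at least $1/4$. Independent censoring cannot increase the total variation distance, so it is ignored in the lower bounds.

\section{Derivation of Theorem 1}

\noindent{\it Proof:}

\step {\it The lower bound $n^{-1/2}$.} Take $m(t)=\log(t/\tau)$, $\bb=(1,0,\ldots,0)^T$ and $\bg=(x,0,\ldots,0)^T$, with $0\le x\le1$. The impact is zero at $x=0$, and it is a positive constant at $x=1$ by Lemma 1(c). Divide $[0,1]$ into $\lceil Ln^{1/2}\rceil$ equal parts. Across one of them, the impact increases by at least a constant times $n^{-1/2}$. Since the Fisher information is finite, the squared Hellinger distance for one observation is at most a constant times the squared increment in $x$. For large $L$, the two sample distributions are within $3/4$ in total variation.

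\step {\it The upper bound in (a).} Let $v=|\bg|^2$, and let $F_v$ and $f_v$ be the distribution function and density of $\epsilon+v^{1/2}N$. Then $\Pr(T\le\tau\mid\bX=\bx)=F_v(M+\bb^T\bx)$. Consider the map that sends $(M,\bb,v)$ to the function $\bx\mapsto\Pr(T>\tau,\bX\le\bx)$, regarded as an element of $L^2\{N(0,I_p)\}$. Since $\partial_vF_v=f_v'/2$, this map is continuously differentiable on the convex set $|M|\le1$, $|\bb|\le2$, $0\le v\le4$. We show that the map and its derivative are injective where $|\bb|\ge1/2$.

The normal law is determined by its moments, so $\epsilon$ has a nonzero cumulant of some order $j\ge3$. Adding normal noise does not change this cumulant. Suppose that $F_v(M+\bb^T\bx)=F_{v'}(M'+\bb'^T\bx)$ for all $\bx$. Comparing gradients gives $\bb'=\lambda\bb$ with $\lambda>0$. Then $\epsilon+v^{1/2}N-M$ has the same law as $(\epsilon+v'^{1/2}N-M')/\lambda$. The $j$th cumulant forces $\lambda=1$, the variance forces $v=v'$, and the mean forces $M=M'$.

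A direction $(\dot M,\dot{\bb},\dot v)$ in the kernel of the derivative satisfies
\[
f_v(M+\bb^T\bx)(\dot M+\dot{\bb}^T\bx)+\dot v\,f_v'(M+\bb^T\bx)/2=0\quad\text{for all }\bx .
\]
If $\dot v\ne0$, then $(\log f_v)'$ is affine and $f_v$ is normal, which contradicts the nonzero cumulant. So $\dot v=0$, and then $\dot M=0$ and $\dot{\bb}=0$.

By compactness, the map has a Lipschitz inverse on the parameter set in (C2). The function $n^{-1}\sum_iI(Y_i>\tau,\bX_i\le\bx)/\hat G(\tau)$ is within $O_p(n^{-1/2})$ of the true image in $L^2$. The minimum distance estimate of $(M,\bb,v)$ therefore has error $O_p(n^{-1/2})$. By Lemma 1(c), so does the resulting estimate of $\xi(\tau)$. Neither $\bZ$ nor $q$ has been used.

\step {\it The upper bound in (b).} In the unstandardized probit model, with $\tilde M=M/(1+r^2)^{1/2}$,
\[
F_T(\tau)=\Phi(\tilde M),\qquad \ba(\tau)=G(\tau)\,\phi(\tilde M)\,(\bb^T,\bg^T)^T/(1+r^2)^{1/2}.
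\]
Lemma 2(a) and the sample version of the first $p$ coordinates of $\ba(\tau)$ give $\tilde M$ and $\bb/(1+r^2)^{1/2}$ with error $O_p(n^{-1/2})$. Lemma 2(c) gives $r^2/(1+r^2)$ with error $O_p(n^{-1/2}+q^{1/2}/n)$. On the parameter set, $(M,|\bb|,|\bg|^2)$ is a Lipschitz function of these quantities. Project the estimates onto their possible range and apply Lemma 1(c). The bound $\Delta_n\le1$ is trivial.

\step {\it The remaining lower bound in (b).} Put $\log(T_i/\tau)=-X_{i1}+E_i$, with $\bm E$ as in Lemma 3(a). The first hypothesis is a probit model with $\bg=0$ and zero impact. After division by $(1-\sigma^2)^{1/2}$, the second is a mixture of probit models that satisfy (C2) and have $|\bg|^2\ge\sigma^2$. By Lemma 1(c), their impact is $\gtrsim\sigma^2\asymp\min(1,q^{1/2}/n)$. \hfill$\square$

\section{Derivation of Theorem 2}

\noindent{\it Proof:}

\noindent Throughout, $m(t)=\log(t/\tau)$ and $\bb=(1,0,\ldots,0)^T$, and the model is not standardized. Since $f_*\in\cF_s$, the case $b\le b_s$ follows from the first step in the proof of Theorem 1.

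Each $f_*$ is log-concave with mode zero, has $f_*(0)/F_*(0)\ge1/2$, and satisfies $(\log f_*)''\ge-1$ on $(-\infty,0]$. The convolution $f_**\phi_\varsigma$ is also log-concave, so the ratio of its density to its distribution function is nonincreasing. It converges to $f_*$ in $\|\cdot\|_{(s)}$ as $\varsigma\to0$. Fix $\varsigma\in(0,1]$ so small that, for this and every smaller value, the distance to $f_*$ is at most $\eta/3$ and the ratio is at least $2/5$ on $(-\infty,0]$.

\step {\it The case $b\ge2$.} Put $\log(T_i/\tau)=-X_{i1}+\epsilon_i^*+\varsigma E_i$, where the $\epsilon_i^*$ are independent draws from $f_*$ and $\bm E$ is as in Lemma 3(a). Here $\sigma^2=1/3$. The two error densities are $f_**\phi_\varsigma$ and $f_**\phi_{\varsigma\sqrt{2/3}}$, and both are in $\cF_s$. The impact is zero under the first hypothesis. Under the second it is bounded away from zero, by Lemma 1(c).

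\step {\it The construction for $b_s<b<2$.} Take $\sigma$, $\omega$, $\alpha$, $\bg'$ and $\bm E$ from Lemma 3(b). In this range,
\begin{equation}\label{gapsize}
\alpha^2/\omega^2\asymp e_n,\qquad n^{-1/2}=o(e_n).
\end{equation}
Let $\varpi=\omega/\varsigma$. Let $\epsilon_i^\circ$ be independent variables on the integer multiples of $2\pi/\varpi$, with probabilities proportional to $f_*$. Put
\[
\log(T_i/\tau)=-X_{i1}+\epsilon_i^\circ+\varsigma E_i .
\]
This is a scale transformation model with $\bg=\varsigma\bg'$ and error $\epsilon_i^\circ+\varsigma e_i$. The data are obtained from $(\mathbb Z,\bm E)$ by adjoining independent variables that have the same law under both hypotheses. By Lemma 3(b), the two data distributions merge in total variation.

Under $P_0$, the error density is $f_0(x)=E\phi_\varsigma(x-\epsilon^\circ)$. The function $\cos(\varpi x)$ is unchanged by a shift of $\epsilon^\circ$. Under $P_1$, the error density is therefore exactly
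\[
f_1(x)=f_0(x)\{1+\alpha\cos(\varpi x)\}/c_\omega .
\]

\step {\it Both densities are in $\cF_s$.} Apart from a normalizing factor that tends to one, $f_0(x)$ is a Riemann sum for $\int f_*(u)\phi_\varsigma(x-u)\,du$, with mesh $2\pi/\varpi\to0$. As a function of $u$ with values in the space normed by $\|\cdot\|_{(s)}$, the integrand is continuous and decreases exponentially. Hence $\|f_0-f_**\phi_\varsigma\|_{(s)}\to0$. Also, $\|f_1-f_0\|_{(s)}\le L\alpha\varpi^s=L\alpha_0\varsigma^{-s}$, which is at most $\eta/3$ once $\alpha_0$ is fixed small enough.

For the tail condition, let $x\le0$. The integrand is log-concave in $u$, with its mode in $[x,0]$. To the left of the mode, its logarithm has second derivative at least $-1-\varsigma^{-2}$. Its maximum is therefore at most a constant times its integral, uniformly in $x\le0$. The error of a Riemann sum for a unimodal function is at most twice the mesh times the maximum. Thus $f_0/(f_**\phi_\varsigma)\to1$ uniformly on $(-\infty,0]$. The same holds for $f_1$, because $\alpha\to0$. Both densities satisfy (\ref{class}) for large $n$.

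\step {\it The projected concordance is almost unchanged.} With prior probability tending to one, $v=|\bg'|^2$ lies in $[\sigma^2/2,2\sigma^2]$. Fix such a $\bg'$; then (C2) holds. The probabilities $K(\rho_X)$ and $\pi(\tau)$ depend on $f$ and $\bg$ only through the law of $\epsilon-\bg^T\bZ$. Completing the square shows that
\[
\int\Big|\int\phi(x)e^{i\omega x}\phi_{\sqrt v}(y-x)\,dx\Big|\,dy=\exp\Big\{-\frac{\omega^2v}{2(1+v)}\Big\}\le n^{-3}.
\]
So replacing $f_0$ by $f_1$ changes that law by $O(n^{-3})$ in total variation. It changes $K(\rho_X)$ and $\pi(\tau)$ by the same order.

\step {\it The enhanced concordance increases.} Given $\epsilon_1=x$ and $\epsilon_2=x-t$, the event $\{R_1>R_2,T_1<T_2,T_1<\tau\}$ is $\{R_1-R_2>\max(t,0),\ R_1>x\}$. Hence
\begin{equation}\label{Kone}
K(1)=\int\Pr(R_1>R_2,R_1>x)f(x)\,dx-\int_0^\infty\!\!\int\Xi(x,t)f(x)f(x-t)\,dx\,dt,
\end{equation}
where
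\[
\Xi(x,t)=\Pr(0<R_1-R_2<t,\ R_1>x)=\int_0^t\phi_{\sqrt2r}(y)\,Q\{(x-y/2)/r\}\,dy .
\]
Both probabilities in (\ref{Kone}) have bounded derivatives of all orders. Each derivative of $f_0$ is bounded in $L^1$ and in $L^\infty$, uniformly in $n$, because $f_0$ is a location mixture of $\phi_\varsigma$. Now
\begin{multline*}
c_\omega^2f_1(x)f_1(x-t)=f_0(x)f_0(x-t)\Big[1+\frac{\alpha^2}2\cos(\varpi t)\\
+\alpha\cos(\varpi x)+\alpha\cos\{\varpi(x-t)\}+\frac{\alpha^2}2\cos\{\varpi(2x-t)\}\Big].
\end{multline*}
By repeated integration by parts in $x$, the last three terms contribute $O(\omega^{-j})$ for every fixed $j$. The same is true of the change in the first integral in (\ref{Kone}), and of $c_\omega-1$.

For the term that remains, let $\Gamma(t)=\int\Xi(x,t)f_0(x)f_0(x-t)\,dx$. This function and its derivatives are bounded and integrable on $[0,\infty)$, uniformly in $n$. Moreover,
\[
\Gamma(0)=0,\qquad \Gamma'(0)=\phi_{\sqrt2r}(0)\int Q(x/r)f_0(x)^2\,dx\gtrsim1 .
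\]
Three integrations by parts give
\[
-\frac{\alpha^2}2\int_0^\infty\Gamma(t)\cos(\varpi t)\,dt=\frac{\alpha^2\,\Gamma'(0)}{2\varpi^2}+O(\alpha^2\omega^{-3}).
\]
Combining this with the previous step and (\ref{gapsize}), the impact under $(f_1,\bg)$ exceeds the impact under $(f_0,\bg)$ by at least a constant times $e_n$, uniformly over $v\in[\sigma^2/2,2\sigma^2]$.

\step {\it Conclusion.} Under the prior, $|\bg|^2=\varsigma^2\sigma^2+O_p(\sigma^2q^{-1/2})$, and $\sigma^2q^{-1/2}\le n^{-1/2}$. By Lemma 1(c), the impact under $(f_0,\bg)$ is within $O_p(n^{-1/2})=o_p(e_n)$ of a nonrandom number. The two priors therefore separate $\xi(\tau)$ by a constant times $e_n$, and the reduction to testing applies. \hfill$\square$

\section{Derivation of Theorem 3}

The data determine $H$ only to the left of $m(\tau)$. The next lemma shows that this one-sided information is enough.

\bigskip
\noindent{\it Lemma 4:}

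\noindent Let $\psi$ be a smooth function with $|\psi^{(j)}|\le\sqrt{j!}$ on $\mathbb R$ for all $j\ge0$. If $|\psi|\le\nu$ on $(-\infty,0]$, where $0<\nu\le1$, then $|\psi^{(j)}(0)|\le20^{j+1}\sqrt{j!}\,\nu^{1/4}$ for all $j$.

\medskip
\noindent{\it Proof:}

\noindent Let $J$ be the largest integer with $12^{-J}\ge\nu$. Then $2^{-J}\le2\nu^{1/4}$. For $j\ge J$, the claim follows from $1\le2^j2^{-J}$.

For $j<J$, let $P$ be the Taylor polynomial of $\psi$ at zero of degree $J-1$, and let $\ell=(J/e)^{1/2}/12$. On $[-\ell,0]$,
\[
|P|\le\nu+\ell^J/\sqrt{J!}\le2\cdot12^{-J}.
\]
Bernstein's inequality states that a polynomial of degree at most $J$, bounded by one on $[-1,1]$, is bounded by $\{a+(a^2-1)^{1/2}\}^J$ inside the ellipse with foci $\pm1$ and semi-major axis $a$. Taking $a=3$ and rescaling gives $|P|\le2\cdot12^{-J}6^J=2^{1-J}$ on the complex disc $|z|\le\ell$. By Cauchy's estimate and $j!\le\sqrt{j!}\,J^{j/2}$,
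\[
|\psi^{(j)}(0)|\le j!\,\ell^{-j}2^{1-J}\le(12\sqrt e)^j\sqrt{j!}\cdot4\nu^{1/4}.
\]
Since $12\sqrt e<20$, the lemma follows. \hfill$\square$

\bigskip
\noindent{\it Proof of Theorem 3:}

\noindent The case $b\ge2$ is trivial. Otherwise, work in the standardized model. The sample is divided into a fixed number of nearly equal parts, and Lemma 2 is applied to each part conditionally on the earlier ones.

\step {\it Reduction to $K(1)$.} The first $p$ coordinates of $\ba(\tau)$ form a positive multiple of $\bb$, with length bounded away from zero. Their sample version $\hat{\ba}_X$ has error $O_p(n^{-1/2})$. The score $\hat{\ba}_X^T\bX$ therefore has correlation $\rho_X+O_p(n^{-1/2})$ with $R$. By Lemmas 1(a) and 2(b), applying (\ref{cindex}) to this score in a fresh part estimates $K(\rho_X)$ with error $O_p(n^{-1/2})$. The same error is available for $\pi(\tau)$. By (\ref{impact}), it remains to estimate $K(1)$ with error $O_p(e_n)$.

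\step {\it The estimate for $b<1$.} From one part, compute the sample version $\hat{\ba}$ of $\ba(\tau)$, and put $\hat{\bt}=\hat{\ba}/|\hat{\ba}|$. Since $E|\hat{\ba}-\ba(\tau)|^2\lesssim q/n$ and $|\ba(\tau)|\gtrsim1$,
\[
\rho_0=\hat{\bt}^T\bt=1-|\hat{\bt}-\bt|^2/2=1-O_p(q/n).
\]
Also $\rho_0=\hat{\bt}^T\ba(\tau)/|\ba(\tau)|$. In a second part, estimate the numerator by a sample mean and the denominator by $\max\{U_n(\tau),0\}^{1/2}$. The ratio has error $O_p(n^{-1/2})$, because $q\le n$. Let $\hat\rho$ be this ratio plus $L_1n^{-1/2}$, and let $\zeta=L_1q/n$. By taking the constant $L_1$ large, the event
\begin{equation}\label{event}
e^{-\zeta}\le\rho_0\le\hat\rho\le\rho_0+2L_1n^{-1/2}
\end{equation}
can be given probability at least $0.99$ for large $n$. This suffices for 95\% coverage, so we argue on (\ref{event}). There, $\lambda=\rho_0/\hat\rho$ satisfies $0\le1-\lambda\lesssim n^{-1/2}$.

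For an integer $J\ge s$, define weights $w_l$ by
\[
P_J(z)=\sum_{i=J}^{2J}\binom{2J}{i}z^i(1-z)^{2J-i}=\sum_{l=J}^{2J}w_lz^l .
\]
Then $\sum|w_l|\le\sum_i\binom{2J}i2^{2J-i}\le9^J$. For $0\le z\le1$, the number $1-P_J(z)$ is the probability of at least $J+1$ failures in $2J$ trials with failure probability $1-z$. Hence
\begin{equation}\label{binomial}
0\le1-P_J(z)\le\min\big[1,\{4(1-z)\}^{J+1}\big]\le\{4(1-z)\}^{s+1}.
\end{equation}

For $J\le l\le2J$, let $d_l=e^{-\zeta l/J}/\hat\rho$, which lies in $(0,1]$ on (\ref{event}). If some $d_l$ falls outside this range, report zero. Otherwise, in a third part, use simulated normal noise to form
\[
S^{(l)}=d_l\,\hat{\bt}^T\bW+(1-d_l^2)^{1/2}N,
\]
and estimate $K(1)$ by $\sum_lw_l\hat K[S^{(l)}]$. The score $S^{(l)}$ has correlation $\lambda e^{-\zeta l/J}$ with $R$. By Lemma 1(a) and (\ref{binomial}),
\begin{align*}
\Big|K(\lambda)-\sum_lw_lK(\lambda e^{-\zeta l/J})\Big|
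&=\Big|\sum_jK_j\lambda^j\{1-P_J(e^{-\zeta j/J})\}\Big|\\
&\le\sum_j|K_j|(4\zeta j/J)^{s+1}\ \lesssim\ (\zeta/J)^{s+1}.
\end{align*}
Since $|K(1)-K(\lambda)|\lesssim n^{-1/2}$, Lemma 2(b) shows that the total error is
\[
O_p\big[\{q/(nJ)\}^{s+1}+9^Jn^{-1/2}\big].
\]
If $b\le b_s$, then $(q/n)^{s+1}\le n^{-1/2}$, and we take $J=\lceil s\rceil$. If $b_s<b<1$, we take $J=\lceil c\log n\rceil$ with $0<c\log9<1/2-(1-b)(s+1)$. In both cases the error is $O_p(e_n)$.

\step {\it The profile used for $1\le b<2$.} Put $u_0=H(0)=F_T(\tau)$, and define
\[
g(u)=h[H^{-1}\{\min(u,u_0)\}],\qquad 0<u<1 .
\]
Then $|\ba(t)|=G(t)g\{F_T(t)\}$ for $t\le\tau$. We need two properties:
\begin{equation}\label{gprops}
|g(u)-g(u')|\le|u-u'|^{1/2},\qquad g(u)\gtrsim u .
\end{equation}
The first follows from (\ref{stein}) and the Cauchy-Schwarz inequality.

Since $u_0\gtrsim1$, the second follows if $H\lesssim h$ to the left of $m(\tau)$. It is enough to check this before standardization, for $y\le1$, where $h(y)=\int f(x)\phi_r(y-x)\,dx$. Integration by parts on the negative half-line gives
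\[
H(y)=\int_0^\infty f(x)\Phi\Big(\frac{y-x}r\Big)dx+F(0)\Phi\Big(\frac yr\Big)+\int_{-\infty}^0F(x)\phi_r(y-x)\,dx .
\]
The first term is $\lesssim h(y)$, because $\Phi\lesssim\phi$ on $(-\infty,2]$. The third is at most $10h(y)$ by (\ref{class}). For the second, (\ref{class}) gives $F(0)-F(-1)\ge(1-e^{-1/10})F(0)$. In addition, $\phi_r(y-x)\gtrsim\phi_r(y)$ for $-1\le x\le0$ and $y\le1$. So $h(y)\gtrsim F(0)\phi_r(y)\gtrsim F(0)\Phi(y/r)$, and (\ref{gprops}) is proved.

\step {\it The estimate for $1\le b<2$.} From one part, compute $\hat G$ and $\hat F_T$. Let $\hat t(u)$ be the first $t\le\tau$ with $\hat F_T(t)\ge u$, or $\tau$ if there is none. Since $F_T$ is continuous, Lemma 2(a) gives
\[
\sup_u\big|F_T\{\hat t(u)\}-\min(u,u_0)\big|=O_p(n^{-1/2}).
\]
With $U_n$ computed from another part, set $\hat g(u)=\max[U_n\{\hat t(u)\},0]^{1/2}/\hat G\{\hat t(u)\}$. Apply Lemma 2(c) for each $u$, use $|x^{1/2}-y^{1/2}|\le|x-y|^{1/2}$, and integrate over $u$. Together with (\ref{gprops}), this yields
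\[
\int_0^1|\hat g-g|\,du+|\hat F_T(\tau)-u_0|=O_p\big(n^{(b-2)/4}\big).
\]

Let $\nu=n^{(b-2)/5}$. Fix a sequence of standardized models from the class whose pairs $(g,u_0)$ are dense, in $L^1(0,1)\times\mathbb R$, among all such pairs. Select the first one within $2\nu$ of $\{\hat g,\hat F_T(\tau)\}$, and mark its quantities with a tilde. The estimate of $K(1)$ is $\tilde K(1)$, or zero if no model qualifies. With probability tending to one, a model does qualify and
\begin{equation}\label{close}
\int_0^1|g-\tilde g|\,du+|u_0-\tilde u_0|\le3\nu .
\end{equation}

\step {\it Stability.} Assume (\ref{close}). For $u\le u_0$, we have $H^{-1}(u)=-\int_u^{u_0}dx/g(x)$, and likewise for $\tilde H$. By (\ref{gprops}),
\[
|H^{-1}(u)-\tilde H^{-1}(u)|\lesssim\nu/u^2,\qquad u\le\min(u_0,\tilde u_0).
\]
Let $y\le0$, and suppose without loss of generality that $\tilde H(y)\le H(y)$. For large $n$, the level $u=\max\{\tilde H(y),\nu^{1/3}\}$ is at most $\min(u_0,\tilde u_0)$. Then $y\le\tilde H^{-1}(u)\le H^{-1}(u)+L\nu^{1/3}$. Since $h\le1$, this gives $H(y)\le u+L\nu^{1/3}$. Therefore
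\[
\sup_{y\le0}|H(y)-\tilde H(y)|\lesssim\nu^{1/3}.
\]

Let $\Psi=\Theta-\tilde\Theta$. By (\ref{Theta}) and one integration by parts, $|\Psi(x_1,x_2)|\lesssim\nu^{1/3}$ whenever $x_1,x_2\le0$. The function $\Psi$ is the normal smoothing of $\theta-\tilde\theta$, which is bounded by one. Hence, at every point,
\[
|\partial_1^i\partial_2^l\Psi|\le E|\mathrm{He}_i(R_1)\mathrm{He}_l(R_2)|\le\sqrt{i!\,l!}.
\]
Apply Lemma 4 in $x_1$ for each $x_2\le0$. Then apply it to the function $x_2\mapsto\partial_1^i\Psi(0,x_2)/(20^{i+1}\sqrt{i!})$. The result is
\[
|\partial_1^i\partial_2^l\Psi(0,0)|\lesssim20^{i+l}\sqrt{i!\,l!}\ \nu^{1/48}.
\]
Lemma 1(b), the binomial expansion of $(\partial_1-\partial_2)^j$, and $i!\,(j-i)!\le j!$ now give $|K_j-\tilde K_j|\lesssim30^j\nu^{1/48}$. Use this bound for $j\le J$, and Lemma 1(a) for $j>J$:
\[
|K(1)-\tilde K(1)|\lesssim30^J\nu^{1/48}+J^{-(s+1)} .
\]
Since $b<2$, the number $\nu$ is a negative power of $n$. Taking $J=\lfloor c\log n\rfloor$ with $c>0$ small makes the right hand side $O\{(\log n)^{-(s+1)}\}$, which is $O(e_n)$. \hfill$\square$

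\end{document}
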